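# Ex-post Individually Rational Persuasion in Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

A signaling scheme is ex-post individually rational (IR) if the sender, having seen the signal, weakly prefers sending it to staying silent. Zhang, Zheng, Paes Leme and Wu introduced this requirement and found special games in which it is free. We study finite games in which the signal is released in stages. The sender previews each message and may stop for good, and the receiver draws no inference from silence.

First, suppose the sender knows the state and the protocol may break the receiver's ties at intermediate beliefs. Then every optimal scheme at every prior has an ex-post IR staging if and only if every such scheme is *interim* IR. This holds for any number of states and arbitrary utilities. Second, if the sender observes only the messages, ex-post IR is free in every game. If he also ranks the $n$ actions identically in all states, $n-1$ rounds are sufficient and sometimes necessary. If moreover his utility is nonnegative, the worst-case fraction of the persuasion value attainable in $T\ge2$ rounds is $\Theta(n^{-1/(T-1)})$. Third, in the first setting with a state-independent ranking, deciding whether ex-post IR is free at one given prior is EXP-complete, even for a constant number of states.

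## 1 Introduction

Bayesian persuasion [Kamenica and Gentzkow, 2011] rests on the sender's promise to pass on whatever signal his scheme produces. Zhang et al. [2023] asked for schemes under which he never prefers silence to keeping this promise, and called them ex-post IR. They characterized the two-state games in which the requirement is free, and showed that it is free in trading games and in a credence goods market. In general it can destroy almost all of the value of persuasion.

Their sender speaks only once. A variant of their lending example shows how much this matters.

**Example 1.1 (Lending in two steps).** A credit agency knows whether a borrower will repay, and the lender's prior probability of repayment is $0.5$. The lender rejects the application at beliefs below $0.3$, grants a small loan on $[0.3,0.8)$, and grants a huge loan from $0.8$ on. The agency earns $0$, $1$ and $10$ respectively. The optimal scheme induces beliefs $0$ and $0.8$ and earns $6.25$, but the agency would rather stay silent than induce belief $0$. The best ex-post IR scheme induces $0.3$ and $0.8$ and earns $4.6$.

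Now use two reports. The first moves the belief to $0.8$ or to $2/7$. In the latter case, a second report moves it to $0.8$ or to $0$. At belief $2/7$, even a defaulting borrower will get the huge loan with probability $1/10$. So the agency is willing to send the first report rather than settle for the small loan. After that report, silence means rejection, so the agency is willing to send the second report too. It earns the full $6.25$.

We call a multi-round protocol ex-post IR if the sender, after previewing any message, weakly prefers sending it to stopping. We prove three groups of results for finite games. Preferences are called *ordered* if the sender ranks the actions in the same way in every state, as Zhang et al. assume throughout.

1. **Ex-post IR reduces to interim IR.** A sender who knows the state accepts a scheme only if, in each state, it is as good as silence *on average over signals*. Across all priors, this necessary condition is also sufficient: every optimal scheme can be staged if and only if every optimal scheme is interim IR (Theorem 4.1). Preferences and the number of states are unrestricted. The protocol may choose among the receiver's tied best responses at intermediate beliefs.

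2. **There is no gap if the sender learns only from the experiment.** A sender who previews the results, but does not otherwise know the state, attains the persuasion value in every game and at every prior (Theorem 4.2). With ordered preferences he needs $n-1$ rounds in the worst case. With ordered, nonnegative utilities, $T\ge 2$ rounds guarantee a fraction $(enT)^{-1/(T-1)}$ of the value, and the exponent is optimal (Theorem 4.3). Thus one round guarantees no positive fraction, two rounds guarantee order $1/n$, and $O(\varepsilon^{-1}\log n)$ rounds guarantee $1-\varepsilon$.

3. **One prior is harder than all priors.** Consider the informed sender of the first result, with ordered preferences. For a fixed number of states, the condition of Theorem 4.1 can be tested in polynomial time. Yet deciding whether there is a gap at a single given prior is EXP-complete for a constant number of states (Theorem 4.4).

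Section 2 gives the model, and Section 3 a linear program for optimal protocols. Section 4 contains the main results, and Section 5 compares the resulting values. Related literature and the proofs are in the appendix.

## 2 Model

A game has a finite state set $\Theta$, actions $A=\{a_1,\dots,a_n\}$ with $n\ge2$, and utilities $v(a,\theta)$ for the sender and $u(a,\theta)$ for the receiver. We impose the following assumption only where we say so.

**Assumption 2.1 (ordered preferences).** $v(a_1,\theta)\ge\dots\ge v(a_n,\theta)$ for every $\theta$.

We use unnormalized beliefs $y\in\mathbb R_+^\Theta$. Write $|y|=\sum_\theta y(\theta)$ and $v(a,y)=\sum_\theta y(\theta)v(a,\theta)$, extended linearly to mixed actions. Let $C_a$ be the polyhedral cone on which $a$ is a best response. Let $a^*(y)$ be the best response that the sender likes most, with remaining ties broken by lowest index, and put $\hat v(y)=v(a^*(y),y)$. Under Assumption 2.1, $a^*(y)$ is simply the best response of lowest index.

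The prior is $\mu_0$, and $a^*(\mu_0)=a_{k^*}$. A *scheme* is a finitely supported distribution of posteriors with mean $\mu_0$. The persuasion value $V_{\rm BP}(\mu_0)$ is the largest expectation of $\hat v$ under a scheme.

The sender is either *informed* or *uninformed*. His *types* are the singletons $\tau=\{\theta\}$ in the first case, and the single set $\tau=\Theta$ in the second. Put $v_\tau(a,y)=\sum_{\theta\in\tau}y(\theta)v(a,\theta)$.

Each round proceeds as follows.

1. A message is drawn according to a public rule that depends on the state and on earlier messages.
2. The sender sees it, and either sends it unaltered or stops for good.
3. If he stops, or if the protocol ends, the receiver acts on the messages she has received.

**Definition 2.1 (protocol).** A protocol is a finitely branching rooted tree. Each node $h$ has a nonzero vector $y_h$, where $y_h(\theta)$ is the probability that the state is $\theta$ and $h$ is reached. The root has vector $\mu_0$, and the vector of each internal node is the sum of those of its children. A leaf is reached with probability one.

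Each node also has a *fallback* $\alpha_h$, a possibly mixed best response to $y_h$, which is played if communication ends at $h$. At the root and at the leaves, $\alpha_h=a^*(y_h)$. The number of rounds is the depth of the tree.

Let $Z_\tau(h)$ be the sum of $v_\tau(\alpha_\ell,y_\ell)$ over the leaves $\ell$ at or below $h$.

**Definition 2.2 (ex-post IR).** A protocol is ex-post IR if, for every edge $h\to h'$ and every type $\tau$,
$$Z_\tau(h')\ \ge\ v_\tau(\alpha_h,y_{h'}).\tag{1}$$

For one round and an informed sender, (1) is the condition of Zhang et al. on all state–signal pairs of positive probability. As in their benchmark, silence conveys nothing. With several rounds, (1) says that the sender is willing to send each message when asked. His final realized payoff may still fall below the no-disclosure payoff. Forbidding that would return us to the one-round problem.

Let $V_T(\mu_0)$ be the supremum of the informed sender's expected utility over ex-post IR protocols with at most $T$ rounds. Let $U_T(\mu_0)$ be the same quantity for the uninformed sender. We write $T=\infty$ when the depth is unrestricted.

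An outcome $\pi\in\Delta(A\times\Theta)$ with marginal $\mu_0$ is *obedient* if $\pi(a,\cdot)\in C_a$ for all $a$. It is *interim IR* if
$$\sum_a\pi(a,\theta)v(a,\theta)\ge\mu_0(\theta)\,v(a_{k^*},\theta)\qquad\text{for all }\theta.$$
A scheme is interim IR if its outcome is. Let $V_{\rm int}(\mu_0)$ be the best value of an obedient, interim IR outcome. Summing (1) over the children of the root gives $V_\infty\le V_{\rm int}\le V_{\rm BP}$.

## 3 Warmup: optimal ex-post IR protocols

With ordered preferences, an intermediate message is useful only if it makes the fallback worse for the sender. This bounds the number of rounds.

Consider increasing sequences $\sigma=(k^*=i_0<\dots<i_r)$ in $\{1,\dots,n\}$, and write $a_\sigma=a_{i_r}$. Introduce a variable $y_{\sigma,a}\in C_a$ for each $\sigma$ and $a$. Let $y_\sigma$ and $Z_{\sigma,\tau}$ be the sums of $y_{\sigma',a}$ and of $v_\tau(a,y_{\sigma',a})$, respectively, over all $a$ and all $\sigma'$ that equal or extend $\sigma$. The linear program maximizes $\sum_{\sigma,a}v(a,y_{\sigma,a})$ subject to
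$$
\begin{aligned}
&y_{(k^*)}=\mu_0,\qquad y_\sigma\in C_{a_\sigma},\qquad v_\tau(a,y_{\sigma,a})\ge v_\tau(a_\sigma,y_{\sigma,a}),\\
&Z_{\sigma',\tau}\ge v_\tau(a_\sigma,y_{\sigma'})\quad\text{whenever $\sigma'$ extends $\sigma$ by one entry.}
\end{aligned}\tag{2}
$$

**Theorem 3.1.** *Under Assumption 2.1, for either kind of sender, the optimal value of an ex-post IR protocol equals the value of (2). It is attained with pure fallbacks in at most $n-1$ rounds.*

## 4 The cost of ex-post IR with several rounds

### 4.1 Characterization for any number of states

A protocol *stages* a scheme if its final posteriors have the same distribution as those of the scheme.

**Theorem 4.1.** *For every finite game with an informed sender, the following are equivalent.*

1. *At every prior in $\Delta(\Theta)$, every optimal scheme is staged by an ex-post IR protocol.*
2. *At every prior in $\Delta(\Theta)$, every optimal scheme is interim IR.*

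*When they hold, the protocols can be chosen so that their duration has a geometric tail. Under Assumption 2.1, $n-1$ rounds suffice.*

In Example 1.1, at a prior $p\in[0.3,0.8)$, the optimal scheme pays $10$ if the borrower repays. It pays $10p/(4(1-p))\ge 15/14$ on average if he defaults. The other priors are immediate. So staging removes the gap at every prior.

**Corollary 4.1.**

- *(a) For every $u$ and Lebesgue-almost every $v$, we have $V_\infty=V_{\rm BP}$ at all priors if and only if $V_{\rm int}=V_{\rm BP}$ at all priors.*
- *(b) Under Assumption 2.1 and for fixed $|\Theta|$, the conditions of Theorem 4.1 can be tested in polynomial time.*

The proof moves in the space of weights on the signals of an optimal scheme. Fix such a scheme, with posteriors $p_1,\dots,p_m$ and positive probabilities $w^0$. For $w$ in the probability simplex $\Delta_m$ on the signals, define
$$y(w)=\sum_s w_sp_s,\qquad z_\tau(w)=\sum_s w_s\,v_\tau(a^*(p_s),p_s).$$
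The weights that the sender is willing to move to, given fallback $\alpha$, form the polytope
$$H(\alpha)=\{w\in\Delta_m:\ z_\tau(w)\ge v_\tau(\alpha,y(w))\text{ for all }\tau\}.$$

**Lemma 4.1.** *For every $w\in\Delta_m$, the scheme with weights $w$ is optimal at the prior $y(w)$.*

**Lemma 4.2.** *Suppose that $w^0\in H(a_{k^*})$, and that each $w\in\Delta_m$ is assigned one of two instructions:*

- *stop, which requires $z_\tau(w)=v_\tau(a^*(y(w)),y(w))$ for all $\tau$;*
- *continue with a best response $\alpha(w)$ to $y(w)$, taken from a fixed finite set of mixed actions, such that $w$ lies in $H(\alpha(w))$ but is not a vertex of it.*

*Then some ex-post IR protocol has value $V_{\rm BP}(\mu_0)$ and a duration with a geometric tail. If only the vertices of $\Delta_m$ stop, it stages the given scheme. If Assumption 2.1 holds and all $\alpha(w)$ are pure, it has at most $n-1$ rounds.*

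The protocol repeatedly splits the current weights into vertices of the current polytope. The difficulty is that at such a vertex some type is just willing to continue, which could block any further move. Interim IR at *nearby* priors supplies a new fallback under which there is room to move in every direction of the current face.

### 4.2 No gap for a sender who learns from the experiment

A firm that runs a trial sees each result before the regulator does, but it need not know the true state. For such a sender there is a single participation constraint, and Lemma 4.1 guarantees it at every $w$.

**Theorem 4.2.** *In every finite game and at every prior, the uninformed sender attains $V_{\rm BP}$ with an ex-post IR protocol. Its duration has a geometric tail, and all its fallbacks are given by $a^*$. Under Assumption 2.1, $n-1$ rounds suffice.*

To measure the value of each round, let $r(n,T)$ be the infimum of $U_T(\mu_0)/V_{\rm BP}(\mu_0)$. The infimum is over priors and games with $n$ actions that satisfy Assumption 2.1, $v\ge0$ and $V_{\rm BP}(\mu_0)>0$.

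**Theorem 4.3.** *For $n\ge3$ and $T\ge2$,*
$$\Big(\frac1{enT}\Big)^{\frac1{T-1}}\ \le\ r(n,T)\ \le\ \Big(\frac{eT^2}{n-2}\Big)^{\frac1{T-1}}.$$
*Moreover, $r(n,T)=1$ if and only if $T\ge n-1$. Both negative statements hold already with two states.*

One round gives no guarantee. In Example 1.1 with prior $0.3$, the one-round value is $1$, however profitable the huge loan is.

The positive bound comes from releasing good signals slowly and never separating a carefully chosen final pool. The pool maximizes a perturbed objective. This choice makes the remaining distance to it shrink geometrically in each round.

### 4.3 An informed sender at a fixed prior

The same slow release shows that an informed sender loses little when persuasion is very valuable in every state.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds, $v\ge0$ and $R>|\Theta|+1$. If a scheme of value $S$ gives each state at least $R$ times its no-disclosure payoff, then*
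$$V_{n-1}(\mu_0)\ge\Big(1-\frac{|\Theta|+1}{R}\Big)S.$$

An exact answer is much harder to obtain.

**Theorem 4.4.** *There is a constant $d_0$ for which the following problem is EXP-complete. Given a rational game with $d_0$ states that satisfies Assumption 2.1, and a rational prior, decide whether $V_\infty(\mu_0)=V_{\rm BP}(\mu_0)$.*

Since $\mathrm P\ne\mathrm{EXP}$, the problem has no polynomial-time algorithm. In the reduction, two rounds of a protocol compose a polyhedral relation with itself. So $2N+O(1)$ rounds check a computation of length $2^N$.

## 5 Comparison of the sender's values

**Theorem 5.1.** *Under Assumption 2.1, at every prior,*
$$U_1=V_1\ \le\ V_{n-1}=V_\infty\ \le\ V_{\rm int}\ \le\ V_{\rm BP}=U_{n-1}.$$
*Each of the three inequalities is strict in some game with two states and three actions.*

With one round, the sender's knowledge of the state is irrelevant. With enough rounds, it is the only source of a gap.

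## 6 Conclusion

Staging removes the cost of ex-post IR for an uninformed sender. For an informed sender, it reduces the question of whether all optimal schemes survive to interim IR, while the question at a single prior becomes EXP-complete under ordered preferences.

Theorems 4.1 and 4.4 use the freedom to choose among tied best responses at intermediate nodes. The protocols constructed for Theorems 4.2 and 4.3 and Proposition 4.1 do not. We leave open the smallest number of states for which Theorem 4.4 holds, and whether $V_\infty$ is computable without ordered preferences.

## A Related literature

The closest work is Zhang et al. [2023], whose model is our one-round case. Paes Leme et al. [2023] study multi-round conversations between two informed agents and impose ex-post IR on the final transcript. With one informed agent, that constraint is the one-round constraint. As we recall, an earlier version of their paper also considered agents who may quit midway, and we claim no novelty for allowing exit.

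Other work recovers the persuasion value through the receiver's response to nondisclosure. Kamenica and Gentzkow [2011] do so for public experiments with verifiable results. Arieli and Stewart [2025] do so for covert experiments when a punishing action exists. Lou [2023] and Dai et al. [2026] show how covert additional experiments can lower the value. Our sender cannot run covert experiments, but our receiver does not become more pessimistic when he falls silent. Doval and Smolin [2024] and Koessler and Skreta [2023] study state-by-state payoffs in static information design.

Gradual release as a defense against a party who aborts is an old idea in cryptography [Blum, 1983; Cleve, 1986]. Hörner and Skrzypacz [2016] use gradual disclosure with payments to overcome hold-up. Escudé and Sinander [2023] treat graduality as a constraint. Representing long communication by martingales follows Aumann and Hart [2003].

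Lemma 4.1 is a standard property of concavification; see Lipnowski and Mathevet [2017]. Our hardness proof uses the stack encoding of Siegelmann and Sontag [1995], complementary slackness, and sequential convexification in the sense of Balas [1979]. Balaji et al. [2019] also obtain EXP-hardness from exponentially many iterations of a piecewise linear map.

## B Missing proofs from Section 3

**Proof of Theorem 3.1.** Take any ex-post IR protocol. At each internal node other than the root, replace the fallback by the best response of largest index. This only relaxes (1).

Call an internal node a *record* if its fallback index exceeds those of all its proper ancestors. The root is a record. Let $h'$ be a leaf or a record other than the root, and let $h$ be its nearest proper ancestor that is a record. The index at the parent of $h'$ is at most the index at $h$. Hence $Z_\tau(h')\ge v_\tau(\alpha_h,y_{h'})$ for all $\tau$.

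Let $y_{\sigma,a}$ be the sum of the vectors of the leaves that have action $a$ and whose record ancestors have index sequence $\sigma$. The protocol ends almost surely, so $y_\sigma$ is the sum of the vectors of the records with sequence $\sigma$. The best-response conditions and the inequalities just derived are preserved by countable sums. We obtain a feasible point of (2) with the same value.

Conversely, a feasible point defines a tree. Its internal nodes are the nonzero $y_\sigma$, with fallbacks $a_\sigma$, and its leaves are the nonzero $y_{\sigma,a}$. Replacing each leaf action by $a^*$ weakly raises the payoff in every state. The resulting protocol is ex-post IR and has at most $n-k^*+1$ rounds. This is at most $n-1$ unless $k^*=1$, in which case no disclosure is optimal. ∎

## C Missing proofs from Section 4

### C.1 The characterization

**Proof of Lemma 4.1.** Choose $\varepsilon>0$ with $\varepsilon w\le w^0$. If a better scheme existed at $y(w)$, substituting it for the part $\varepsilon w$ of the original scheme would improve that scheme. ∎

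**Proof of Lemma 4.2.** Write $w^0$ as a convex combination of vertices of $H(a_{k^*})$, and move to these vertices with the corresponding probabilities. From each continuing point $w$, move in the same way to vertices of $H(\alpha(w))$, using one fixed decomposition. A history of probability $P$ that ends at $w$ becomes a node with vector $P\,y(w)$. If it continues, its fallback is $\alpha(w)$. Since $y$ is linear, children sum to their parent.

The process is a martingale and a Markov chain on a finite set, so it is almost surely eventually constant. It leaves every continuing point $w$, because $w$ is not a vertex of $H(\alpha(w))$. Hence it stops almost surely, and absorption in a finite chain has a geometric tail.

At a leaf, $Z_\tau=P\,z_\tau(w)$ by the stopping condition. By linearity and bounded convergence, the same identity holds at every node. So the value is $V_{\rm BP}(\mu_0)$. Condition (1) says exactly that each child lies in the polytope of its parent's fallback, which holds by construction. If only vertices of $\Delta_m$ stop, the martingale property shows that vertex $s$ is reached with probability $w^0_s$.

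Under Assumption 2.1, $H(a_1)\subseteq\dots\subseteq H(a_n)$. A vertex of $H(a_j)$ that lies in $H(a_i)$ with $i\le j$ is also a vertex of $H(a_i)$. Pure fallback indices therefore increase strictly along the internal nodes of each path, which gives at most $n-k^*+1$ rounds.

If $k^*=1$, then $z_\tau(w)\le v_\tau(a_1,y(w))$ on all of $\Delta_m$. So $H(a_1)$ is a face of $\Delta_m$ containing the interior point $w^0$. It equals $\Delta_m$, and one round suffices. ∎

**Proof of Theorem 4.1.** Statement 1 implies statement 2 by summing (1) over the children of the root.

Assume statement 2 and fix an optimal scheme. Define the linear functions
$$g_{a,\theta}(w)=z_\theta(w)-v(a,\theta)\,y(w)(\theta).$$
By Lemma 4.1 and statement 2,
$$g_{a^*(y(w)),\theta}(w)\ge0\qquad\text{for all }w\in\Delta_m,\ \theta\in\Theta.\tag{3}$$
In particular, $w^0\in H(a_{k^*})$. We stop at the vertices of $\Delta_m$.

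Any other $w$ lies in the relative interior of a face $D$ of positive dimension. Let $N$ be the set of actions that equal $a^*(y(w'))$ at points $w'\in D$ arbitrarily close to $w$. Since $A$ is finite, $a^*(y(w'))\in N$ on a neighborhood of $w$ in $D$. By continuity, each $a\in N$ is a best response to $y(w)$ and satisfies $g_{a,\theta}(w)\ge0$ for all $\theta$.

Let $\alpha(w)$ be uniform on $N$. We claim that, for each $\theta$, the average of the $g_{a,\theta}$ over $a\in N$ is nonnegative near $w$ in $D$. There are three cases.

- If $y(w)(\theta)=0$, all these functions vanish on $D$.
- If $g_{a,\theta}(w)>0$ for some $a\in N$, the average is positive at $w$ and hence nearby.
- Otherwise $v(a,\theta)=z_\theta(w)/y(w)(\theta)$ for every $a\in N$. The functions $g_{a,\theta}$ with $a\in N$ then coincide, and (3) makes them nonnegative near $w$ in $D$.

Thus $H(\alpha(w))$ contains a neighborhood of $w$ in $D$, so $w$ is not a vertex of it. Lemma 4.2 gives statement 1.

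Under Assumption 2.1, use instead the member of $N$ with the largest index. Its polytope contains that of the uniform mixture, so Lemma 4.2 gives at most $n-1$ rounds. ∎

**Proof of Corollary 4.1.** (a) The obedient outcomes at a prior form a polytope. Each edge is parallel to a line cut out by some of the following homogeneous equations: $\pi(a,\theta)=0$, the obedience equalities, and $\sum_a\pi(a,\theta)=0$. There are finitely many such lines, and they depend only on $u$.

Almost every $v$ is orthogonal to none of these lines. For such $v$, the optimal outcome is unique at every prior. Then $V_{\rm int}=V_{\rm BP}$ at all priors implies statement 2 of Theorem 4.1, and hence $V_\infty=V_{\rm BP}$. The converse follows from $V_\infty\le V_{\rm int}\le V_{\rm BP}$.

(b) List the $n^{O(|\Theta|)}$ pairs $(a,p)$ in which $p$ is a vertex of $C_a\cap\Delta(\Theta)$. The upper hull of the points $(p,v(a,p))$ is the graph of $V_{\rm BP}$. In fixed dimension, its facets can be listed in polynomial time.

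After splitting posteriors without changing actions, every optimal scheme becomes a distribution over the pairs on one facet. Conversely, every such distribution gives an optimal scheme with the same state-by-state payoffs. Indeed, a pair on a facet has $v(a,p)=\hat v(p)$, so by Assumption 2.1 the actions $a$ and $a^*(p)$ pay the same on the support of $p$.

Interim IR against $a^*$ is equivalent to interim IR against every best response. So statement 2 fails exactly when, for some facet, action $a'$ and state $\theta$, one of these distributions has its mean in $C_{a'}$ and pays state $\theta$ less than $a'$ does. This is one linear program for each triple. ∎

**Proof of Theorem 4.2.** There is only one type, so we omit $\tau$. Lemma 4.1 gives $z(w)\ge\hat v(y(w))$ for all $w$, with equality at the vertices of $\Delta_m$. Stop wherever equality holds. Elsewhere let $\alpha(w)=a^*(y(w))$. At such a point, $w$ is not a vertex of $\Delta_m$, and the single inequality defining $H(\alpha(w))$ is strict. So $w$ is not a vertex of $H(\alpha(w))$, and Lemma 4.2 applies. ∎

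### C.2 Slow release

Throughout this subsection, Assumption 2.1 holds and $v\ge0$. Call a vector $q$ *safe* if $v_\tau(a^*(q),q)\ge v_\tau(a_{k^*},q)$ for all $\tau$. If $q$ is unsafe, the index of $a^*(q)$ exceeds $k^*$.

Take a nonzero $\beta\in\mathbb R^\Theta_+$ and safe vectors $q_s$ with $\beta+\sum_sq_s\le\mu_0$. For $x\in[0,1]$ put
$$Y(x)=\beta+x\sum_sq_s,\qquad X_\tau=\sum_sv_\tau(a^*(q_s),q_s),\qquad F_\tau=v_\tau(a_{k^*},Y(1)).$$
All fallbacks at internal nodes will have index at least $k^*$. A type with $F_\tau=0$ therefore satisfies (1) automatically, and we ignore such types. Assume that $X_\tau>0$ for the others.

Let $k(x)$ be the larger of $k^*$ and the index of $a^*(Y(x))$, and put $f_\tau(j,x)=v_\tau(a_j,Y(x))/X_\tau$. For $j\ge k^*$, this function is nonnegative, nonincreasing in $j$, and affine in $x$ with slope in $[0,1]$.

Given $\rho\ge1$ and $\delta>0$, let $x^*$ maximize
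$$\Psi(x)=\rho\sum_\tau f_\tau(k(x),x)-\delta k(x)-x.$$
A maximizer exists, because $k$ is lower semicontinuous and hence $\Psi$ is upper semicontinuous. Put $b=k(x^*)$. For $x\ge x^*$, call the pair $(j,x)$ *acceptable* if
$$x-x^*\ge f_\tau(j,x)-f_\tau(b,x^*)\qquad\text{for all }\tau.$$

By the slope bound, every pair with $j\ge b$ is acceptable. If $x\ge x^*$ and $k(x)<b$, then every difference $f_\tau(k(x),x)-f_\tau(b,x^*)$ is nonnegative. In that case $\Psi(x)\le\Psi(x^*)$ gives
$$x-x^*\ge\delta+\rho\big(f_\tau(k(x),x)-f_\tau(b,x^*)\big)\qquad\text{for all }\tau.\tag{4}$$

**Lemma C.1.** *Suppose that $(k^*,1)$ is acceptable. Then the mass $Y(1)$ can be attached below the root in finitely many rounds, satisfying (1), with all fallbacks given by $a^*$. The leaves are $Y(x^*)$ and multiples of each $q_s$ that total $(1-x^*)q_s$. If $T\ge2$ and $F_\tau/X_\tau\le\delta\rho^{T-2}$ for all $\tau$, at most $T$ rounds are used.*

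*Proof.* Start with $(j_0,x_0)=(k^*,1)$. Given an acceptable pair $(j_i,x_i)$, let $x_{i+1}$ be the least $x\in[x^*,x_i]$ for which $(j_i,x)$ is acceptable. Round $i+1$ creates the leaves $(x_i-x_{i+1})q_s$, omitting zero vectors, and the node $Y(x_{i+1})$. Write $d_{i+1}=x_{i+1}-x^*$. If $d_{i+1}=0$, this node is a leaf. Otherwise put $j_{i+1}=k(x_{i+1})$.

Suppose that $d_{i+1}>0$. Then $j_i<b$, and by minimality some type satisfies
$$d_{i+1}=f_\tau(j_i,x_{i+1})-f_\tau(b,x^*).\tag{5}$$
If $j_{i+1}\le j_i$, then (4) at $x_{i+1}$ would give $d_{i+1}\ge\delta+\rho d_{i+1}$, which is impossible. So $j_{i+1}>j_i\ge k^*$. It follows that $a_{j_{i+1}}=a^*(Y(x_{i+1}))$, that $(j_{i+1},x_{i+1})$ is acceptable, and that the construction ends.

The safe leaves satisfy (1). The continuation value of type $\tau$ at the node $Y(x_{i+1})$ is at least $X_\tau(f_\tau(b,x^*)+d_{i+1})$. Acceptability of $(j_i,x_{i+1})$ therefore gives (1) at that node.

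For $i\ge1$ and $d_{i+1}>0$, combining (5) with (4) at $x_i$ gives $d_i\ge\delta+\rho d_{i+1}$. Thus $d_T>0$ would imply $d_1>\delta\rho^{T-2}$. But (5) gives $d_1\le\max_\tau F_\tau/X_\tau$. ∎

**Proof of Proposition 4.1.** Let the $q_s$ be the safe signals of the scheme, weighted by their probabilities, and let $\beta$ be the sum of the others. If $\beta=0$, the scheme is already ex-post IR.

Otherwise let $S_\theta\ge RF_\theta$ be the contribution of state $\theta$ to $S$. The unsafe signals contribute at most $F_\theta$. Hence $X_\theta\ge(R-1)F_\theta$ and $X_\theta\ge(1-1/R)S_\theta$.

Take $\rho=1$. The pair $(k^*,1)$ is acceptable: this is automatic if $b=k^*$, and otherwise follows from (4), since $k(1)=k^*$. From $\Psi(x^*)\ge\Psi(0)$ we get $x^*\le|\Theta|/(R-1)+n\delta$. Lemma C.1 then gives a protocol of value at least
$$(1-x^*)\sum_\theta X_\theta\ge\Big(1-\frac{|\Theta|}{R-1}-n\delta\Big)\Big(1-\frac1R\Big)S.$$
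Let $\delta\to0$ and apply Theorem 3.1. ∎

**Proof of Theorem 4.3.**

*The guarantee.* Put $\rho=(nT)^{1/(T-1)}$ and $R=\rho T/(T-1)$, so that $R\le(enT)^{1/(T-1)}$. If $V_{\rm BP}(\mu_0)\le R\,\hat v(\mu_0)$, disclose nothing.

Otherwise $w^0$ lies in the polytope $\{w\in\Delta_m:z(w)\ge R\,v(a_{k^*},y(w))\}$, whose vertices have at most two nonzero coordinates. So the optimal scheme is a sum of pieces with at most two signals each. In each piece, the payoff $L$ and the payoff $F$ under $a_{k^*}$ satisfy $L\ge RF$. In particular, each piece has a safe signal.

We attach all pieces below the root in parallel and obtain at least $L/R$ from each. A piece with only safe signals is released in the first round. Any other piece consists of an unsafe $\beta$ and a safe $q$. For it, $L=\hat v(\beta)+X\ge F>\hat v(\beta)$, so $X>0$ and $F>0$.

Choose $\delta=L/(nTX)$, and let $W=X(f(b,x^*)+1-x^*)$. Since $\Psi(x^*)\ge\Psi(0)$ and $Xf(k(0),0)=\hat v(\beta)$,
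$$\rho W\ge X\big(\rho f(b,x^*)+1-x^*\big)\ge X+\hat v(\beta)-n\delta X=(1-1/T)L.$$
Thus $W\ge L/R\ge F$, which says that $(k^*,1)$ is acceptable. Also $F/X\le L/(\rho X)=\delta\rho^{T-2}$. Lemma C.1 yields at least $W$ within $T$ rounds.

*A family of games.* Let $m=n-2$. The states are $G$ and $B$, and the actions are $c_0,\dots,c_m,c_\top$. Write $o=y(G)/y(B)$ for the odds. Set
$$u(c_j,G)=j,\quad u(c_j,B)=-j(j+1)/2,\quad u(c_\top,G)=m,\quad u(c_\top,B)=u(c_m,B)-1.$$
For $j<m$, action $c_j$ is a best response exactly when $o\in[j,j+1]$. Action $c_m$ is one when $o\ge m$, and $c_\top$ is one only when $y(B)=0$.

Take parameters $\rho\ge1$ and $C\ge m/\rho$. In state $G$ the sender gets $1$ from $c_\top$ and $0$ otherwise. In state $B$ he gets $j/\rho$ from $c_j$ for $j<m$, and $C$ from $c_m$ and $c_\top$. These preferences are ordered. The prior odds are $m$, so full disclosure earns $m\mu_0(B)$.

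Consider an ex-post IR protocol of finite depth. Among the leaves with finite odds, choose one that minimizes $o-v(a^*(y),B)$, and call the minimum $\lambda$. Every leaf pays at most $y(G)-\lambda y(B)$. Hence so does the continuation from every node, and the value is at most $(m-\lambda)\mu_0(B)$.

Along the path to the chosen leaf, let $o_0,\dots,o_t$ be the odds, and let $v_0,\dots,v_t$ be the fallback payoffs in state $B$. Then $v_0=C$ and $\lambda=o_t-v_t$. These fallbacks pay nothing in state $G$, so (1) implies
$$o_{i+1}-o_t\ge v_i-v_t\qquad(0\le i<t).\tag{6}$$

*The upper bound.* The bound is trivial if $m<T^2$. Otherwise take
$$\rho=(m/T^2)^{1/(T-1)},\qquad J=T\rho^{T-2}=\frac{m}{T\rho},\qquad C=\frac m\rho+J.$$
Suppose that $t\le T$ and that the chosen leaf does not play $c_m$. Then $t\ge 1$ and $v_t\le\min(o_t,m)/\rho$. With $d_i=o_i-o_t$, inequality (6) gives
$$d_1\ge J,\qquad d_{i+1}\ge\min\{J,(d_i-1)/\rho\}.$$
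Working backward from $d_t=0$, we find $d_1\le\sum_{i=0}^{t-2}\rho^i<J$, a contradiction.

So the chosen leaf plays $c_m$. Then $\lambda\ge m-C$, and the value is at most $C\mu_0(B)$. The ratio is at most $C/m=(1+1/T)/\rho\le(eT^2/m)^{1/(T-1)}$.

*Exact attainment.* Take $\rho=1+1/m$ and $C=m/\rho$. A value of at least $m\mu_0(B)$ requires $\lambda\le0$. Since $v_t\le o_t/\rho$, this forces $o_t=v_t=0$.

If $v_i\ge(m-i)/\rho$ with $i<m$, then (6) gives $o_{i+1}\ge(m-i)/\rho>m-i-1$. Hence $v_{i+1}\ge(m-i-1)/\rho$. By induction the odds stay positive through round $m$, so $t\ge m+1=n-1$.

The supremum $U_T$ is attained, because the proof of Theorem 3.1 identifies it with (2) restricted to sequences of at most $T$ entries. Therefore $r(n,T)<1$ for $T<n-1$. Theorem 4.2 gives the converse. ∎

### C.3 EXP-completeness

For a relation $Q$, let $Q^T$ be its $T$-fold composition.

**Lemma C.2.** *For some constant $r$, the following problem is EXP-hard. The input is a rational polytope $Q\subseteq[-1,1]^r\times[-1,1]^r$ given by inequalities, a rational point $\zeta\in[-1,1]^r$, and $N$ in unary. The question is whether $(0,\zeta)\in Q^{2^N}$.*

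*Proof.* Fix a deterministic machine with two binary stacks that decides an EXP-complete language within $2^{N-2}$ steps, where $N$ is polynomial in the input length. We may assume that it has one accepting state, empties its stacks before accepting, and repeats halting configurations forever.

*A piecewise linear recurrence.* Encode a stack $b_1b_2\dots$ as $\sum_i(2b_i+1)4^{-i}$, and the control state as a positive integer. A configuration is then a point $\omega\in\mathbb R^3_+$. On each box
$$B=\{\text{state}\}\times I\times I',\qquad I,I'\in\{\{0\},[1/4,1/2],[3/4,1]\},$$
one step of the machine is an affine map $F_B$. Distinct boxes are at $\ell_1$-distance at least $1/4$. So for a large constant $K$, the step on valid configurations equals
$$F(\omega)=\sum_B\big(F_B(\omega)-K\operatorname{dist}_1(\omega,B)\mathbf 1\big)_+ .$$
Each distance is itself a sum of positive parts of affine functions.

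Use a vector with one switch coordinate and four blocks. When active, the blocks hold, in order:

1. $1$ and $\omega$;
2. $1$, $\omega$ and the summands of all the distances;
3. $1$ and the summands of $F(\omega)$;
4. $1$ and $F(\omega)$.

Because of the leading $1$, each block is the positive part of a *linear* function of the previous one. The first block copies the fourth and also receives $(1-\text{switch})(1,\omega_{\rm init})$. The switch is set to $1$ at every step. This defines a recurrence
$$x_0=0,\qquad x_{t+1}=(Wx_t+b)_+\tag{7}$$
in a constant dimension $D$. All coordinates stay in $[0,\Lambda]$ for a constant $\Lambda\ge1$.

At each time $t\ge1$ exactly one block is nonzero. With $T=2^N$, the machine accepts if and only if $x_T$ equals a fixed vector $x^{\rm acc}$. Since $4$ divides $T$, the last step clips nothing, so $x_T=Wx_{T-1}+b$.

*A polyhedral relation.* Choose a rational $\delta>0$ with $\delta\|W^\top\lambda\|_\infty\le1/2$ on $[0,2]^D$. Consider points $(x,\lambda,\eta)\in[0,\Lambda]^D\times[0,2]^D\times[0,2D\Lambda]$. Let $Q$ relate $(x,\lambda,\eta)$ to $(x',\lambda',\eta')$ when
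$$x'\ge Wx+b,\qquad\lambda\le\mathbf1+\delta W^\top\lambda',\qquad\eta=\mathbf1\cdot x-\delta\,b\cdot\lambda'+\delta\eta'.$$
Put $\zeta=(x^{\rm acc},\mathbf1,\mathbf1\cdot x^{\rm acc})$. Along a sequence of such points, define
$$s_t=x_t-Wx_{t-1}-b,\qquad\kappa_t=\mathbf1+\delta W^\top\lambda_{t+1}-\lambda_t,\qquad e_t=\eta_t-\lambda_t\cdot x_t.$$
The three constraints say that $s_{t+1}\ge0$, that $\kappa_t\ge0$, and that
$$e_t-\delta e_{t+1}=\kappa_t\cdot x_t+\delta\,\lambda_{t+1}\cdot s_{t+1}.\tag{8}$$

A chain of length $T$ from $0$ to $\zeta$ has $e_0=e_T=0$. Summing (8) with weights $\delta^t$ shows that all its nonnegative terms vanish. For $1\le t<T$, each coordinate of $\lambda_t+\kappa_t$ is at least $1/2$. So in each coordinate either $s_t$ or $x_t$ is zero. Also $s_T=0$, because $\lambda_T=\mathbf1$. Hence $x_t$ follows (7), and the machine accepts.

Conversely, take an accepting trajectory of (7) and set $\lambda_T=\mathbf1$. Going backward, let $\lambda_t$ agree with $\mathbf1+\delta W^\top\lambda_{t+1}$ in the coordinates where $x_t>0$, and vanish elsewhere. Put $\eta_t=\lambda_t\cdot x_t$. Both sides of (8) are then zero, so this is a chain from $0$ to $\zeta$.

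Dividing all coordinates by $2D\Lambda$ completes the proof. ∎

Next we express repeated squaring of $Q$ by intersections and convex hulls. Write points of the cube $[-1,1]^{2+3r}$ as $(\phi;p,q,s)$. Here $\phi\in\mathbb R^2$ is called the *flag*, and $p,q,s\in\mathbb R^r$. Inside the cube define the polytopes
$$
\begin{aligned}
\Phi^-&=\{(-1,0;\,0,-w,w)\},&\Phi^+&=\{(1,0;\,-w,0,-w)\},\\
A_\ell^-&=\{(-\tfrac12,2^{-\ell-1};\,p,0,s)\},&A^+_\ell&=\{(\tfrac12,2^{-\ell-1};\,0,q,s)\},\\
E_0&=\{(0,1;\,p,q,0):(p,q)\in Q\},&E_\ell&=\{(0,2^{-\ell};\,p,q,0)\}\quad(\ell\ge1).
\end{aligned}
$$
Let $M=2N+1$, $\mathcal P_{2\ell+1}=\{\Phi^-,\Phi^+,E_\ell\}$ and $\mathcal P_{2\ell+2}=\{\Phi^-,\Phi^+,A^-_\ell,A^+_\ell\}$. Let $G_0$ be a rational simplex containing the cube, and put
$$G_i=\operatorname{conv}\bigcup_{P\in\mathcal P_i}(G_{i-1}\cap P)\qquad(1\le i\le M).$$
These sets decrease with $i$.

**Lemma C.3.** *The point $\xi=(0,2^{-N};0,4^{-N}\zeta,0)$ lies in $G_M$ if and only if $(0,\zeta)\in Q^{2^N}$.*

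*Proof.* We show by induction that $G_{2\ell+1}=\operatorname{conv}(\Phi^-\cup\Phi^+\cup K_\ell)$, where $K_\ell$ is the convex set
$$K_\ell=\{(0,2^{-\ell};\,4^{-\ell}p,4^{-\ell}q,0):(p,q)\in Q^{2^\ell}\}.$$
This is clear for $\ell=0$. Assume it for $\ell$, and put $\varepsilon=4^{-\ell}$.

The three flags are affinely independent. So a point of $G_{2\ell+1}$ with the flag of $A_\ell^\pm$ is the midpoint of a point of $K_\ell$ and a point of $\Phi^\pm$. Imposing the zero coordinate determines $w$. The last three blocks of the points of $G_{2\ell+1}\cap A^-_\ell$ and $G_{2\ell+1}\cap A^+_\ell$ are therefore exactly
$$\tfrac\varepsilon2(p,0,q)\qquad\text{and}\qquad\tfrac\varepsilon2(0,q',-p'),\qquad\text{with }(p,q),(p',q')\in Q^{2^\ell}.$$

A point of $G_{2\ell+2}$ with the flag of $E_{\ell+1}$ has the largest possible second flag coordinate. It is therefore the midpoint of one point of each kind, and its last three blocks are $\frac\varepsilon4(p,q',q-p')$. It lies in $E_{\ell+1}$ exactly when $q=p'$. Thus $G_{2\ell+2}\cap E_{\ell+1}=K_{\ell+1}$, which completes the induction.

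Finally, the points of $G_M$ with the flag of $\xi$ are exactly those of $K_N$. ∎

**Proof of Theorem 4.4.** The problem is in EXP by Theorem 3.1. For hardness, we build a game that has no gap exactly when $\xi\in G_M$.

Identify $G_0$ affinely with the probability simplex in $\mathbb R^m$, where $m=3r+3$. The flag extends to a linear map $\phi:\mathbb R^m\to\mathbb R^2$. The states are $\theta_g$, $\theta_c$ and $m$ data states. Write beliefs as $y=(g,c,x)$ with $x\in\mathbb R^m_+$. The prior is proportional to $(M+1,M+2,\xi)$.

*The game.* An action is a pair $(b,\sigma)$. The receiver's utility is a sum $u_b(y)+u_\sigma(y)$ of linear functions, so she optimizes the two components separately. There are three kinds of $b$.

- For each $1\le i\le M$ and $P\in\mathcal P_i$, there is a *level action* $(i,P)$. It has $\psi_b=(i,\text{flag of }P)$ and $t_b=(i-1)/i$.
- There is one *root action*. It has $\psi_b=(M+1,\phi(\xi))$ and $t_b=M/(M+1)$.
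- There are *guards*, defined below. They have $t_b=1$.

For level actions and the root action, set
$$u_b(y)=2\langle\psi_b,(g,\phi(x))\rangle-\|\psi_b\|^2|x|.$$
Distinct points $\psi_b$ are at least $1/2$ apart. So when $(g,\phi(x))=|x|\psi_b$, action $b$ beats every other such action $b'$ by $|x|\,\|\psi_b-\psi_{b'}\|^2\ge|x|/4$.

Describe the cone $X_{i,P}=\{g=i|x|,\ x\in\operatorname{cone}P\}$ by homogeneous inequalities $e(g,x)\le0$. Scale their coefficients to have absolute value at most $1/(8(M+2))$. For each inequality add a guard with utility $u_{(i,P)}+e$.

We have $|e|\le|x|/8$ whenever $g\le(M+1)|x|$. Hence $(i,P)$ is an optimal first component on $X_{i,P}$. Off this cone, one of its guards beats it. At the prior, the root action is the unique optimal first component.

The second component and the sender's utilities are as follows.

| $\sigma$ | $u_\sigma(y)$ | $v$ in $\theta_g$ | $v$ in $\theta_c$ | $v$ in data states |
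|---|---|---|---|---|
| $+$ | $g-c-\lvert x\rvert$ | $4$ | $1$ | $0$ |
| $\circ$ | $0$ | $0$ | $t_b$ | $0$ |
| $-$ | $(c+\lvert x\rvert)/4-g$ | $0$ | $0$ | $0$ |
| $\bot$ | $u_-(y)+\lvert x\rvert-c$ | $0$ | $0$ | $-1$ |

After sorting the actions, Assumption 2.1 holds. The game has polynomial size and a constant number of states.

*Leaves of an optimal protocol.* At any nonzero $y$, a best response pays the sender at most $5g$.

- If $\sigma=+$, then $g\ge c+|x|$. The payoff $4g+c$ equals $5g$ only if $x=0$ and $c=g$.
- If $\sigma=\circ$, then $c+|x|\le4g$ and $g>0$. The payoff is less than $5g$.
- If $\sigma=-$, then $c\ge|x|$. The payoff $0$ equals $5g$ only if $g=0$.
- If $\sigma=\bot$, then $c\le|x|$. The payoff $-|x|$ is less than $5g$.

Splitting the prior into parts proportional to $(M+1,M+1,0)$ and $(0,1,\xi)$ attains the bound. So in a protocol of value $V_{\rm BP}$, each leaf is either $(g,g,0)$ or has $g=0$ and $c\ge|x|$. All leaves thus satisfy $c\ge g+|x|$. Equality holds at the root, and hence at every node.

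The continuation value at a node is then $4g$ in state $\theta_g$, $g$ in state $\theta_c$, and $0$ in the data states. Below a fallback $(b,\circ)$, condition (1) reduces to
$$g\ge t_b(g+|x|).\tag{9}$$
This means $g\ge(i-1)|x|$ below $(i,P)$, $g\ge M|x|$ below the root action, and $x=0$ below a guard.

Also, if $c=g+|x|$ and $g\ge|x|>0$, then $u_+$, $u_-$ and $u_\bot$ are negative. So every best response there has $\sigma=\circ$.

*No gap implies $\xi\in G_M$.* By Theorem 3.1, take a finite protocol of value $V_{\rm BP}$ with pure fallbacks. We claim that each node with $g\ge i|x|$, where $0\le i\le M$, has $x\in\operatorname{cone}G_i$. We argue by induction from the leaves upward.

The claim is trivial if $i=0$ or $x=0$. Otherwise the node is internal and its fallback is some $(b,\circ)$. By (9), $b$ is not a guard. Two cases remain.

- If $b=(j,P)$, then $g=j|x|$, so $j\ge i$, and $x\in\operatorname{cone}P$. By (9) and induction, the children have their data parts in $\operatorname{cone}G_{j-1}$. Hence $x\in\operatorname{cone}(G_{j-1}\cap P)\subseteq\operatorname{cone}G_i$.
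- If $b$ is the root action, then (9) and induction give $x\in\operatorname{cone}G_M\subseteq\operatorname{cone}G_i$.

Applying the claim at the root gives $\xi\in G_M$.

*$\xi\in G_M$ implies no gap.* We build a protocol whose internal nodes have the form $(i|x|,(i+1)|x|,x)$ with $x\in\operatorname{cone}G_{i-1}$. The root has this form with $i=M+1$.

Give each such node the leaf $(|x|,|x|,0)$ as a child. If $i=1$, its only other child is the leaf $(0,|x|,x)$. If $i\ge2$, write
$$x=\sum_{P\in\mathcal P_{i-1}}x_P,\qquad x_P\in\operatorname{cone}(G_{i-2}\cap P).$$
For each nonzero $x_P$, add the child $((i-1)|x_P|,\,i|x_P|,\,x_P)$ with fallback $((i-1,P),\circ)$.

Children sum to their parent, every fallback is a best response, and (9) holds on every edge. Each leaf pays $5g$, so the protocol has value $V_{\rm BP}$. Lemmas C.2 and C.3 complete the reduction. ∎

## D Missing proofs from Section 5

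**Proof of Theorem 5.1.** For any two actions, the sender's payoff differences have the same weak sign in all states. So in one round, (1) holds on average over states exactly when it holds in each state. This gives $U_1=V_1$. The rest of the chain follows from Section 2 and Theorems 3.1 and 4.2.

Example 1.1 has $V_1<V_\infty$. If the threshold for the huge loan is raised to $1$, as in Zhang et al., full disclosure is uniquely optimal and pays $0$ in the default state. So $V_{\rm int}<V_{\rm BP}$ in that game.

For the middle inequality, keep the threshold $0.8$ and let the huge loan pay $5$. The optimal scheme earns $25/8$ and pays $5/4$ on average in the default state. Thus $V_{\rm int}=25/8$.

Write $G$ for repayment and $B$ for default, and take an optimal finite protocol with pure fallbacks. Suppose some leaf rejects. Let $h$ be the first node on the path to it whose fallback is rejection. The fallback at the parent of $h$ pays at least $1$, and the belief at $h$ is at most $0.3$. Therefore
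$$Z_B(h)\ge y_h(B)\ge\tfrac73\,y_h(G).$$
Every leaf $y$ pays state $B$ at most $\frac73y(G)$, and strictly less if it grants the huge loan. So no leaf at or below $h$ grants the huge loan. The rejecting leaf then forces $Z_B(h)<y_h(B)$, a contradiction.

Hence no leaf rejects, and $V_\infty=V_1=13/5<25/8$. ∎
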